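# RECURRENT FEATURE REPAIR: QUADRATIC GATE UPDATES ARE NEAR-OPTIMAL AT EVERY LENGTH FOR SMALL BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared update of sigmoid retention gates makes a small nonlinear error at each step. Over a long sequence, these errors can exhaust a fixed Kullback–Leibler (KL) budget. One quadratic feature is known to stop the accumulation on two alternating scalar sequences. We prove that quadratic updates suffice for arbitrary bounded sequences when the features are generated recurrently.

Let the candidates lie in the unit ball of $\mathbb R^d$ and the baseline gates in a compact subinterval of $(0,1)$. For small $\lambda$, we construct a causal, randomized, task-independent generator of $\binom{d+2}{2}$ features. A linear logit update on these features realizes each exponential tilt of size at most $\lambda$ with expected KL error $O(\lambda^{13/6})$, uniformly in length, dimension and write strengths. The sequence and task must be independent of the random seed, and the generator's state grows with length. When the task variance is bounded below, the update attains a $1-O(\tau^{1/12})$ fraction of the best loss decrease of freely adjustable allocations at a small mean KL budget $\tau$. The feature count is optimal up to one for tilt error $o(\lambda^2)$, even against noncausal features.

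The proof rests on an exact cancellation: small analytic gate errors are averages of finite runs of sigmoid gates with quadratic logits. Online vector balancing turns these averages into bounds for every prefix.

## 1 INTRODUCTION

Normalized recurrent memory returns a weighted average of candidate values,

$$m_T=\sum_{i=1}^T p_i z_i,\qquad p_i\propto \iota_i\prod_{t=i+1}^T f_t .$$

With the other computation paths fixed, this describes the scalar memory of xLSTM and Forgetting Attention at a fixed query (Beck et al., 2024; Lin et al., 2025). Changing the retention gates $f_t$ changes the allocation $p$, and hence the influence of every past write.

Anonymous (2026) asked how much a shared gate update can improve prediction when this change has a KL budget. For two alternating scalar sequences, they showed that a sigmoid family can be optimal to first order while its best improvement vanishes with length. A squared-difference feature repairs that example.

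For general sequences, their guarantees for linear logit updates depend on length. Exact realization of a tilt curve can require $T-1$ features (their Theorem 5.1). Taylor features of degree $D$ have the KL error bound $O(T^2\lambda^{2D+2})$ at tilt size $\lambda$ (their Eq. (62)). This leaves the general repair question open. Can a fixed number of task-independent features recover nearly all of the free improvement, on every bounded sequence and at every length?

For small budgets, we show that randomized recurrent features can. The logit increment has the same three terms as the earlier repair:

$$u_t=c_t+\alpha_t\,\zeta^\top v_t+\beta_t\,(\zeta^\top v_t)^2 .$$

Here $\zeta$ encodes the task and $v_t$ is a difference of candidates already seen. The new ingredient is a generator that chooses $(c_t,\alpha_t,\beta_t,v_t)$ from the past without knowing $\zeta$.

The difficulty is that the accumulated error is a function of $\zeta$ with terms of arbitrarily high degree, while each logit has degree two. We use the sigmoid's own nonlinearity, at a small fraction of the gates, to cancel all the higher degrees.

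Section 3 states the repair and the lower bound on its width. Sections 4–5 describe the cancellation and the generator.

## 2 MEMORY, TILTS AND RECURRENT FEATURES

**Instances and updates.** Fix $0<f_-\le f_+<1$. An *instance* consists of a length $T$, candidates $z_t\in\mathbb R^d$ with $\|z_t\|\le1$, write strengths $\iota_t>0$, and baseline gates $f_t^0\in[f_-,f_+]$. The baseline gates may come from any frozen network. They induce an allocation $p^0$ and output $m^0$. An update sets

$$f_t=\operatorname{sigm}(\operatorname{logit}f_t^0+u_t),\qquad u_t=x_t^\top\theta,$$

with $\theta$ shared across time and sequences. Thus $\theta=0$ recovers the baseline. Put

$$\ell_f(u)=\log\operatorname{sigm}(\operatorname{logit}f+u)-\log f,$$

and let $\psi_f$ be its inverse. The updated allocation is

$$p_i\propto p_i^0e^{-S_i},\qquad S_i=\sum_{t=2}^i\ell_{f_t^0}(u_t).$$

**Targets and drift.** The allocations that maximize a linear gain at their own KL cost are the tilts

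$$q_{\zeta,i}\propto p_i^0e^{-\zeta^\top z_i}.$$

An update differs from a tilt through its *drift* $\Delta_i$:

$$p_i\propto q_{\zeta,i}e^{-\Delta_i},\qquad \Delta_i=S_i-\zeta^\top(z_i-z_1).\tag{1}$$

**Generators.** Let $\theta_D(\zeta)$ list the $\binom{d+D}{D}$ monomials of degree at most $D$. A *degree-$D$ generator* is a randomized rule that outputs $x_t\in\mathbb R^{\binom{d+D}{D}}$ after reading the candidates and baseline gates up to time $t$. It is not given $\zeta$, $T$ or the write strengths. Equivalently, it outputs a polynomial $u_t(\zeta)$ of degree at most $D$.

Write $p_\zeta$ for the allocation at $\theta=\theta_D(\zeta)$. Expectations are over the generator's seed, with the instance fixed beforehand. Unless stated otherwise, constants depend only on $f_-$ and $f_+$.

## 3 A LENGTH-UNIFORM REPAIR AND ITS MINIMAL WIDTH

### 3.1 REPAIR ON ARBITRARY BOUNDED SEQUENCES

**Theorem 3.1 (Length-uniform repair).** *There are $\lambda_0,C>0$ such that the following hold for every $d\ge1$ and $0<\lambda\le\lambda_0$.*

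*(a) There is a degree-two generator such that, on every instance,*

$$\sup_{\|\zeta\|\le\lambda}\mathbb E\,D_{\rm KL}(p_\zeta\|q_\zeta)\le C\lambda^{13/6}.$$

*(b) If $d\lambda^{13/6}\le1$, the same generator satisfies, on every instance,*

$$\mathbb E\sup_{\|\zeta\|\le\lambda}D_{\rm KL}(p_\zeta\|q_\zeta)\le Cd\lambda^{13/6}.$$

*(c) For every $D\ge2$, there is a degree-$D$ generator for which the left side of (a) is at most $C(C\lambda)^{(D+1)/3}$ on every instance.*

A nondegenerate tilt of size $\lambda$ has KL cost of order $\lambda^2$, so the error in (a) is a vanishing fraction of that cost. The bound applies to every prefix, since the generator does not know $T$. Part (b) gives each instance a single feature matrix that serves all tasks. Part (c) gives arbitrary accuracy at fixed $\lambda$, with width independent of length.

### 3.2 IMPROVEMENT AT AN ACTUAL BUDGET

Take any finite weighted collection of instances and a unit task direction $g$. Let $\overline{\mathbb E}$ average over both the collection and the seed. Define the gain, cost and task variance by

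$$G(p)=\overline{\mathbb E}\,g^\top(m^0-m_T),\qquad \mathcal K(p)=\overline{\mathbb E}\,D_{\rm KL}(p\|p^0),\qquad V=\overline{\mathbb E}\operatorname{Var}_{p^0}(g^\top z).$$

Let $B_{\rm free}(\tau)$ be the supremum of $G$ over all allocations with $\mathcal K\le\tau$, with no gate or sharing constraint.

**Corollary 3.2 (Nearly all of the free improvement).** *Fix $v_0>0$. There are $\tau_0,C>0$, depending only on $v_0$ and $f_\pm$, with the following property. For $0<\tau\le\tau_0$, use the degree-two generator with $\lambda=\sqrt{8\tau/v_0}$. For every collection and direction with $V\ge v_0$, some $\mu\in(0,\lambda]$ gives*

$$\mathcal K(p_{\mu g})=\tau,\qquad G(p_{\mu g})\ge(1-C\tau^{1/12})B_{\rm free}(\tau),\qquad B_{\rm free}(\tau)\asymp\sqrt\tau .$$

*The same ratio holds for the decrease of $\overline{\mathbb E}\,\frac12\|m_T-y\|^2$ with targets $y=m^0-g$.*

These common-shift targets have the form used in the experiments of Anonymous (2026).

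### 3.3 WHAT THE REPAIR REQUIRES

The constant monomial has coefficient one for every task. For each seed, our logit vectors therefore lie in an affine space of dimension at most $\binom{d+2}{2}-1=d(d+3)/2$. This dimension cannot be reduced.

**Theorem 3.3 (Minimal width).** *Fix $d$ and a constant baseline gate $f_*$. There are $c>0$ and a finite set $\mathcal G$ in the unit ball with the following property. For every sufficiently small $\lambda$, there is an instance of length $O_d(1/\lambda)$ on which*

$$\max_{g\in\mathcal G}D_{\rm KL}\big(p(u^{g})\,\|\,q_{\lambda g}\big)\ge c\lambda^2$$

*whenever the logit increments $u^g\in\mathbb R^{T-1}$ lie in an affine space of dimension less than $d(d+3)/2$.*

The affine space and the coefficients may depend on the entire instance. So the lower bound covers noncausal features and fitted coefficients.

For polynomial coefficient maps, raising the degree cannot replace the generator's state.

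**Proposition 3.4 (Periodic features fail).** *Take $d=1$, $z_t=(-1)^t$, constant baseline gates and a uniform baseline allocation. If $u_t(\zeta)$ is a deterministic, eventually periodic sequence of polynomials of any degree, then*

$$\liminf_{T\to\infty}\ \sup_{|\zeta|\le\lambda}D_{\rm KL}(p_\zeta\|q_\zeta)\ge\tfrac12\tanh^2\lambda .$$

To leading order, this is the error of making no update. The hypothesis covers time-invariant finite-window features and deterministic finite automata, when used with coefficients $\theta_D(\zeta)$.

## 4 CUMULATIVE DRIFT: EXACT CANCELLATION AND ONLINE BALANCING

### 4.1 GATE WORDS

Let $\mathcal A_R$ be the Banach algebra of real power series $F(a)=\sum_kF_ka^k$ with norm $\|F\|_R=\sum_k|F_k|R^k$.

A *word* is a finite list of real polynomials $U_j(a)$ of degree at most two, used as logit increments at consecutive gates. If those gates have baselines $f_1,f_2,\ldots$, then $U_j$ may depend on $f_1,\ldots,f_j$. The word's *partial sums* are $\sum_{j\le s}\ell_{f_j}(U_j(a))$, and the last one is its *total*.

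To play a word *along* a vector $v$ with $\|v\|\le2$, substitute

$$a=\frac{\zeta^\top v}{8\lambda}\in[-\tfrac14,\tfrac14].$$

Each logit increment is then a polynomial of degree at most two in $\zeta$.

The first kind of word removes errors through degree five and disturbs the allocation only slightly.

**Lemma 4.1 (Short words).** *Let $A>0$ be sufficiently small. Suppose $E(0)=0$ and $|E_k|\le A^k$ for all $k$. There is a word of length $r_1(A)\le C\log(1/A)$ with total $E+E'$, where $E'(0)=0$ and $\|E'\|_8\le CA^6$. Its partial sums have modulus at most $CA$ for $|a|\le1/4$.*

Any systematic remainder, however small, would eventually accumulate. The second kind of word has no remainder in the mean.

**Lemma 4.2 (Exactly unbiased long words).** *Let $M\ge2$ be even, $E(0)=0$ and $\|E\|_8\le1$. There are words indexed by $\omega\in(0,1)$, of common length $r_2(M)\le CM$, whose totals $Y_\omega$ do not depend on the baseline gates and satisfy*

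$$\int_0^1Y_\omega\,d\omega=E,\qquad \|Y_\omega-Y_{\omega'}\|_{1/2}\le\frac CM|\omega-\omega'| .$$

*For real $|a|\le1/4$, every partial sum before the total lies in $[0,CM]$.*

**Why exact cancellation is possible.** For the logit

$$X_\varphi(a)=\frac{\pi(\cos\varphi-a)}{\sin\varphi},\qquad 0<\varphi<\pi,\tag{2}$$

the singularities of $\log\operatorname{sigm}X_\varphi$ trace ellipses around the origin as $\varphi$ varies. Suitable averages of their logarithmic potentials are polynomials inside these ellipses. For example, Appendix A.2 gives

$$\frac2\pi\int_0^\pi\sin^2\varphi\,\log\cosh\frac{X_\varphi(a)}2\,d\varphi=\text{const}+\frac{\pi^2}{12}a^2\qquad(|a|<1).$$

Perturbing the density prescribes every coefficient above degree two. Quadratic logits then correct the remaining coefficients.

The logits (2) are unbounded near the endpoints, and exact unbiasedness requires this. If a random polynomial $U$ with bounded degree and coefficients had $\mathbb E\ell_f(U(a))=a$ on an interval, analyticity would extend the identity to $\mathbb R$. That is impossible because $\ell_f$ is bounded above.

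### 4.2 FROM ZERO MEAN TO BOUNDED DRIFT

Independent choices of unbiased words would leave a random walk. We correlate the choices instead. Call a Hilbert-space random vector $W$ *$\sigma$-subgaussian* if $\mathbb Ee^{\langle W,h\rangle}\le e^{\sigma^2\|h\|^2/2}$ for every $h$.

**Lemma 4.3 (Balanced sampling).** *Let $\Xi_1,\Xi_2,\ldots$ be fixed bounded mean-zero functions of a sequence of fair signs, with values in a separable Hilbert space. Suppose their $j$th Doob martingale differences have norm at most $\delta_j$, where $\delta=\sum_j\delta_j<\infty$. An online rule can choose sign sequences $\epsilon^{(t)}$, each uniformly distributed, so that every sum $\sum_{t\le s}\Xi_t(\epsilon^{(t)})$ is $3\delta$-subgaussian.*

This follows from the vector balancing theorem of Aden-Ali (2026). To apply it without knowing the task, work in $\bigoplus_{k\ge0}(\mathbb R^d)^{\otimes k}$ and set

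$$F[v]=\big(F_k(v/4)^{\otimes k}\big)_k,\qquad \kappa_\zeta=\big((\zeta/2\lambda)^{\otimes k}\big)_k .$$

For $\|v\|\le2$ and $\|\zeta\|\le\lambda$,

$$\langle F[v],\kappa_\zeta\rangle=F\Big(\frac{\zeta^\top v}{8\lambda}\Big),\qquad \|F[v]\|\le\|F\|_{1/2},\qquad \|\kappa_\zeta\|^2\le\frac43.\tag{3}$$

These bounds do not involve $d$.

## 5 FINITE REALIZATION BY A CAUSAL GENERATOR

**Tracking gates.** The generator holds a candidate $\hat z_t$, starting from $\hat z_1=z_1$. At a *tracking gate* it sets $v=z_t-\hat z_{t-1}$ and $\hat z_t=z_t$. It outputs the degree-$D$ Taylor polynomial of $\psi_{f_t^0}$, evaluated at $\zeta^\top v$. During a word, $\hat z$ stays fixed.

A tracking gate adds $\zeta^\top v+E(a)$ to $S$. Its error satisfies

$$E_k=0\quad(k\le D),\qquad |E_k|\le(C_1\lambda)^k,\qquad \|E\|_8\le(C\lambda)^{D+1},\tag{4}$$

with constants independent of $D$. Indeed, on a fixed small disc, all Taylor polynomials of all $\psi_f$ take values in the unit disc. There the functions $\ell_f$ are holomorphic and uniformly bounded, so Cauchy's estimate gives (4).

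**Parameters.** For $D=2$, choose powers of two $n_1,n_2,M$ and a scale $A$ with

$$n_1\asymp\lambda^{-5/9},\qquad n_1n_2\asymp\lambda^{-13/3},\qquad M\asymp\lambda^{-13/12},\qquad A=C_1\lambda n_1^{1/3}.\tag{5}$$

**Blocks.** A block starts with $n_1$ tracking gates, having directions $v_j$ and errors $E^{(j)}$. The generator selects an index $I$ and plays, along $v_I$, the short word for $-n_1E^{(I)}$. Equations (4)–(5) give the hypothesis of Lemma 4.1.

For block $b$, write $w_b=v_I$ and let $E_b'$ be the word's remainder. The block's net error is represented by $\xi_b+E_b'[w_b]$, where

$$\xi_b=\sum_{j=1}^{n_1}E^{(j)}[v_j]-n_1E^{(I)}[v_I].$$

This has mean zero for uniform $I$.

**Rounds.** A round starts with $n_2$ blocks. The generator selects one of them, $J$, and a number $\omega\in(0,1)$. Along $w_J$, it plays the long word with index $\omega$ and mean $-n_2E_J'$. This is allowed because $n_2A^6\asymp\lambda^{10/9}$.

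If that word has total $Y^J_\omega$, the remainders of the round combine to

$$\xi'=\sum_{b=1}^{n_2}E_b'[w_b]+Y_\omega^J[w_J].$$

This has mean exactly zero for uniform $(J,\omega)$.

**Random choices.** One copy of Lemma 4.3 chooses the binary digits of the indices $I$. An independent copy chooses the digits of $J$, followed by those of $\omega$.

Finally, let $T_{\rm rd}$ be the length of a round. Before time 2, the generator simulates a number of virtual steps drawn uniformly from $\{1,\ldots,T_{\rm rd}\}$, with candidate $z_1$ and baseline $f_-$. Each real position then occupies a uniformly distributed slot of the schedule. This makes the bound independent of where the write strengths place their mass.

## 6 DISCUSSION AND CONCLUSION

For bounded candidates and baseline gates bounded away from zero and one, recurrent features remove the length barrier at small mean budgets. A quadratic coefficient vector recovers asymptotically all of the free improvement. Accurate realization of all small tilts takes exactly $d(d+3)/2$ task-dependent coefficients.

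The result concerns what shared gates can express. The rounds are long, the features are unbounded, and we do not claim that the exponent $13/6$ is optimal. The guarantee does not cover inputs chosen in response to the seed. For a known horizon and fixed $d,\lambda$, the generator can use $O(\log^{d+1}T)$ real numbers of state (Appendix B.3). Whether a much smaller or trained generator can do the same remains open.

## REPRODUCIBILITY AND AI USE STATEMENT

Appendices A–D contain the proofs. There are no experiments. An AI system developed the arguments and wrote the text, and the proofs have not been machine-checked.

## REFERENCES

I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

Anonymous. Recurrent memory repair: When local sufficiency fails at finite budgets. Submission to ICLR 2027, 2026.

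M. Beck et al. xLSTM: Extended long short-term memory. *NeurIPS*, 2024.

I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Annals of Mathematics*, 158, 2003.

R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

S. Haber. A modified Monte-Carlo quadrature. II. *Mathematics of Computation*, 21, 1967.

H. Hermes. Nilpotent and high-order approximations of vector field systems. *SIAM Review*, 33, 1991.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

J. Korevaar. Asymptotically neutral distributions of electrons and polynomial approximation. *Annals of Mathematics*, 80, 1964.

J. Kulkarni, V. Reis, and T. Rothvoss. Optimal online discrepancy minimization. *STOC*, 2024.

Z. Lin, E. Nikishin, X. O. He, and A. Courville. Forgetting Transformer: Softmax attention with a forget gate. *ICLR*, 2025.

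Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

Y. Sarrof, Y. Veitsman, and M. Hahn. The expressive capacity of state space models: A formal language perspective. arXiv:2405.17394, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

G. Zames and N. Shneydor. Dither in nonlinear systems. *IEEE Transactions on Automatic Control*, 21, 1976.

R. Zattra et al. Where should a gate look? Input vs. state gating in diagonal state space models. arXiv:2611.11336, 2026.

## APPENDIX GUIDE AND PROOF MAP

| Result | Proof |
|---|---|
| Lemma 4.1 | Appendix A.1 |
| Lemma 4.2 | Appendices A.2–A.3 |
| Lemma 4.3 | Appendix B.1 |
| Theorem 3.1 | Appendix B.2 |
| Corollary 3.2 | Appendix C |
| Theorem 3.3 and Proposition 3.4 | Appendix D |

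Appendix E discusses related work.

## A GATE WORDS: FINITE-ORDER AND EXACT CANCELLATION

### A.1 PROOF OF LEMMA 4.1

Write $\ell_f(u)=\sum_{k\ge1}l_ku^k$ and $s=f(1-f)\le1/4$. Then

$$l_1=1-f,\qquad l_2=-\frac s2,\qquad l_3=-\frac{s(1-2f)}6,\qquad l_4=-\frac{s(1-6s)}{24}.$$

The coefficients of $x,\ldots,x^5$ in $\ell_f(\alpha x+\beta x^2)$ form the vector $P^f(\alpha,\beta)$ with entries

$$\begin{gathered}P_1=l_1\alpha,\qquad P_2=l_1\beta+l_2\alpha^2,\qquad P_3=2l_2\alpha\beta+l_3\alpha^3,\\ P_4=l_2\beta^2+3l_3\alpha^2\beta+l_4\alpha^4,\qquad P_5=3l_3\alpha\beta^2+4l_4\alpha^3\beta+l_5\alpha^5 .\end{gathered}$$

They satisfy $P_k(t\alpha,t^2\beta)=t^kP_k(\alpha,\beta)$.

Each $P_k$ takes both signs. This is immediate for $k\le3$. For $k=4$, it follows from the discriminant

$$9l_3^2-4l_2l_4=\frac{s^2(1-3s)}6>0.$$

In particular, $l_3$ and $l_4$ do not both vanish. So $P_5$ is nonzero, and it is odd in $\alpha$.

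**One step contracts the residual.** Put $\mathcal N(y)=\sum_{k=1}^5y_k^{120/k}$, noting that all exponents are even. Fix $f$ and $y$ with $\mathcal N(y)=1$. Let $k$ be the least index with $y_k\ne0$, and choose $(\alpha,\beta)$ with $y_kP_k(\alpha,\beta)>0$. As $t\downarrow0$,

$$\mathcal N\big(y-P^f(t\alpha,t^2\beta)\big)=1-ct^k+O(t^{k+1}),\qquad c>0,$$

because the lower indices contribute only $O(t^{120})$.

The set $\{\mathcal N=1\}\times[f_-,f_+]$ is compact. Hence there are $\gamma<1$ and a finite set of pairs such that one pair always reduces $\mathcal N$ to at most $\gamma$. By homogeneity, any $\mathcal N(y)$ can be reduced by the factor $\gamma$ using

$$|\alpha|\le C\mathcal N(y)^{1/120},\qquad|\beta|\le C\mathcal N(y)^{1/60}.$$

**Iteration.** Start from $y_k=E_k/A^k$, so $\mathcal N(y)\le5$. At gate $j$, choose such a pair for the current baseline and residual. Use $U_j=\alpha_jAa+\beta_jA^2a^2$, and subtract $P^{f_j}(\alpha_j,\beta_j)$ from $y$. Then $\sum_j(|\alpha_j|+|\beta_j|)\le C$. After $\lceil C\log(1/A)\rceil$ gates, every $|y_k|\le A^6$.

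On a fixed disc, $\ell_{f_j}(\alpha_jx+\beta_jx^2)$ is holomorphic, vanishes at zero, and is bounded by $C(|\alpha_j|+|\beta_j|)$. Substitute $x=Aa$ and sum Cauchy's estimates. The partial sums are $O(A)$, and their terms of degree at least six have $\mathcal A_8$ norm $O(A^6)$. The terms of $E$ of degree at least six obey the same bound. ∎

### A.2 A POSITIVE MIXTURE WITH PRESCRIBED HIGHER COEFFICIENTS

Let $\Pi$ delete the terms of degree at most two. Write $\equiv$ for equality modulo polynomials of degree at most two. Constants in this subsection are absolute.

**Lemma A.1.** *For every $F\in\Pi\mathcal A_8$ with $\|F\|_8\le1$, there are functions $\Gamma_s$, $s\in(0,1)$, each the log-sigmoid of a real affine function of $a$, such that*

$$\int_0^1\Gamma_s\,ds=F+b_0+b_1a+b_2a^2,\qquad \|\partial_s^j\Gamma_s\|_{1/2}\le C\quad(j=0,1,2;\ s\ne\tfrac12).$$

*The numbers $b_i(F)$ are continuous in $F$ and bounded in modulus by a constant $B$.*

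*Proof.* **Step 1: polynomial averages.** Fix real $|a|<1$ and put $w=e^{i\varphi}$. The product formula $\cosh(\pi x/2)=\prod_{n\ge1}(1+x^2/(2n-1)^2)$ gives

$$\log\cosh\frac{X_\varphi(a)}2=\sum_{n\ge1}\chi_n,\qquad \chi_n=\log\frac{|nw-(n-1)w^{-1}-a|^2}{(2n-1)^2\sin^2\varphi}\ge0 .$$

The numerator equals $n^2|w-t_+|^2|w-t_-|^2$, where $t_\pm$ are the roots of $t^2-(a/n)t-(1-1/n)$. This quadratic is nonpositive at $0$ and positive at $\pm1$. So both roots lie in $(-1,1)$.

Define polynomials with nonnegative coefficients by

$$L_0=2,\qquad L_1=x,\qquad L_k(x,y)=xL_{k-1}+yL_{k-2}.$$

Then $t_+^k+t_-^k=L_{k,n}:=L_k(a/n,1-1/n)$. Up to a term independent of $a$,

$$\chi_n=-2\sum_{k\ge1}\frac{L_{k,n}}k\cos k\varphi .$$

For $k\ge2$, set

$$\rho_k(\varphi)=\frac{\cos(k-2)\varphi-\cos k\varphi}\pi=\frac2\pi\sin\varphi\,\sin(k-1)\varphi .$$

Orthogonality gives

$$\int_0^\pi\rho_k\chi_n\,d\varphi=\frac{L_{k,n}}k-\frac{L_{k-2,n}}{k-2}+\text{const},$$

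with the second fraction omitted when $k=2$.

We may sum over $n$ under the integral, since $|\rho_k|\le k\sin^2\varphi$ and $\sum_n\chi_n\le\pi/\sin\varphi$. A series of polynomials of bounded degree that converges on an interval converges coefficientwise. Therefore

$$\int_0^\pi\rho_k\log\cosh\frac{X_\varphi}2\,d\varphi\equiv R_k-R_{k-2},\qquad R_k=\frac1k\sum_{n\ge1}\Pi L_{k,n}\quad(k\ge3),\tag{6}$$

where $R_0=R_1=R_2=0$.

**Step 2: inversion.** Let $k\ge3$. We have $L_{k,1}=a^k$. For $n\ge2$, nonnegativity of the coefficients gives

$$\|\Pi L_{k,n}\|_8\le(2/n)^3L_k(4,1).$$

Also $L_3(4,1)=76$, $L_k(4,1)\le5L_{k-1}(4,1)$, and $\sum_{n\ge2}(2/n)^3<1.62$. Hence

$$\|kR_k-a^k\|_8\le1.62\cdot76\cdot5^{k-3}\le\tfrac14\,8^k .$$

For $k\ge5$, it follows that

$$\|kR_{k-2}\|_8\le\tfrac53\cdot\tfrac54\,8^{k-2}\le\tfrac14\,8^k,$$

and the left side vanishes for $k=3,4$. Thus the operator $\mathcal Ta^k=k(R_k-R_{k-2})$ on $\Pi\mathcal A_8$ satisfies $\|\mathcal T-\mathrm{Id}\|\le1/2$.

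Write $\mathcal T^{-1}F=\sum_{k\ge3}c_ka^k$, so that $\sum_k|c_k|8^k\le2$. Define

$$\rho=\rho_2-\sum_{k\ge3}kc_k\rho_k=\frac2\pi\sin^2\varphi\,\big(1+h(\varphi)\big).$$

The ratio $\sin((k-1)\varphi)/\sin\varphi$ is a sum of $k-1$ exponentials with frequencies at most $k-2$ in modulus. Consequently

$$|h|,\,|h'|\le\sum_kk^3|c_k|\le\frac{2\cdot27}{512}<\frac12 .$$

Since $\int\rho_2=1$ and $\int\rho_k=0$ for $k\ge3$, the function $\rho$ is a probability density. By (6) and dominated convergence,

$$-\int_0^\pi\rho\,\log\cosh(X_\varphi/2)\,d\varphi\equiv F.\tag{7}$$

**Step 3: signs and smoothness.** Let $Q$ be the quantile function of $\rho$. Since $\rho\le3/\pi$, its median lies in $[\pi/6,5\pi/6]$. Define

$$\Gamma_s=\log\operatorname{sigm}(X_{Q(s)})\quad(s\le\tfrac12),\qquad \Gamma_s=\log\operatorname{sigm}(-X_{Q(s)})\quad(s>\tfrac12).$$

We have $\log\operatorname{sigm}(\pm X)=\pm X/2-\log2-\log\cosh(X/2)$. The first term is affine in $a$ and integrable against $\rho$. So (7) gives $\int\Gamma_s\,ds\equiv F$.

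The zeros of $1+e^{\mp X_\varphi(a)}$ are $a=\cos\varphi+ij\sin\varphi$ with $j$ odd. They have modulus at least one. Hence $\log\operatorname{sigm}(\pm X_\varphi)$ is holomorphic on $|a|<1$ and smooth in $\varphi$.

Near either endpoint, the chosen logit has real part at least $c/\sin\varphi$ throughout $|a|\le3/4$. There its log-sigmoid and first two $\varphi$-derivatives decay faster than every power of $\sin\varphi$. Meanwhile $Q'=1/\rho$ and $Q''=-\rho'/\rho^3$ are $O(\sin^{-6}\varphi)$ at $\varphi=Q(s)$. The chain rule therefore bounds $\partial_s^j\Gamma_s$ on $|a|\le3/4$ for $j\le2$. Cauchy's estimate gives the bounds in $\mathcal A_{1/2}$.

The case $j=0$ bounds the $b_i$. They are continuous because $\rho$ and its median depend continuously on $F$. ∎

### A.3 PROOF OF LEMMA 4.2

**Correcting degrees one and two.** For $\beta(a)=\beta_1a+\beta_2a^2$ with $|\beta_i|\le B+1$, put

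$$H_\beta=\frac E{2M}+K\log\cosh\frac\beta K .$$

The second term has $\mathcal A_8$ norm $O(1/K)$, uniformly in $\beta$. Fix an absolute integer $K$ large enough that $\|H_\beta\|_8\le1$. The map

$$\beta_i\longmapsto(H_\beta)_i-b_i(\Pi H_\beta),\qquad i=1,2,$$

is continuous and sends $[-B-1,B+1]^2$ into itself. Take a fixed point by Brouwer's theorem, and apply Lemma A.1 to $F=\Pi H_\beta$. Since

$$K\log\operatorname{sigm}(2\beta/K)=\beta-K\log2-K\log\cosh(\beta/K),$$

the fixed-point equations give

$$\int_0^1\Gamma_s\,ds+K\log\operatorname{sigm}\frac{2\beta}K=\frac E{2M}+\text{const}.\tag{8}$$

**Reducing the fluctuation.** We specify full logits; subtracting the current baseline logit gives the increment. The *core* of the word has $2MK$ gates with logit $2\beta/K$. It also has the $2M$ gates with log-values

$$\Gamma_{(j+\omega)/M},\qquad\Gamma_{(j+1-\omega)/M},\qquad j=0,\ldots,M-1.$$

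Let $Z_\omega$ be the sum of the core's log-values. By (8), $\int Z_\omega\,d\omega=E+c_0$ for a constant $c_0$. Since $M$ is even, no cell $(j/M,(j+1)/M)$ contains $1/2$. With primes denoting $s$-derivatives,

$$\|\partial_\omega Z_\omega\|_{1/2}\le\frac1M\sum_j\big\|\Gamma'_{(j+\omega)/M}-\Gamma'_{(j+1-\omega)/M}\big\|_{1/2}\le\frac CM .$$

**Controlling partial sums and the constant.** Each core gate changes the partial sum by at most $C$ for $|a|\le1/4$. Precede the core by $K'M$ gates of constant value $(1+f_+)/2$. Each of these adds an amount between two positive constants. For a large constant integer $K'$, all partial sums so far lie in $[0,CM]$.

Let $c_1\ge0$ be the mean over $\omega$ of the last of these sums at $a=0$. It depends only on baselines already seen. End the word with a gate of value $f^0e^{-c_1}\in(0,1)$, where $f^0$ is that gate's baseline. The total is $Y_\omega=Z_\omega-c_0$, which has the required properties. ∎

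## B BALANCING AND THE LENGTH-UNIFORM BOUND

### B.1 PROOF OF LEMMA 4.3

We use the following result.

**Theorem (Aden-Ali, 2026, Theorem 1).** *There is an online algorithm that assigns random signs to any fixed sequence of vectors of norm at most one in a Euclidean space, so that each signed prefix sum is a sum of three coupled standard Gaussian vectors.*

By Hölder's inequality, each prefix sum is $3$-subgaussian. The algorithm does not use the horizon, and it reads its Gaussian states only through inner products with incoming vectors. It therefore applies in a Hilbert space: build a Gram–Schmidt basis online and draw the initial Gaussian coordinates when they are first needed. Through time $s$, this is the same algorithm in $\mathbb R^s$. Multiplying all outputs by one independent fair sign makes each output fair.

Write the Doob decomposition as

$$\Xi_t(\epsilon)=\sum_j\epsilon_j\,\eta_{t,j}(\epsilon_1,\ldots,\epsilon_{j-1}),\qquad\|\eta_{t,j}\|\le\delta_j .$$

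Run an independent copy of the algorithm for each $j$. At time $t$, copy $j$ receives $\eta_{t,j}(\epsilon^{(t)}_{<j})/\delta_j$, or zero if $\delta_j=0$, and returns $\epsilon_j^{(t)}$.

Conditional on the randomness of all lower copies, its input sequence is fixed. Its output is then fair, and its prefix sum $W^{(j)}$ is $3$-subgaussian. In particular, each $\epsilon^{(t)}$ is uniform, so the decomposition holds almost surely. Convexity gives

$$\mathbb E\exp\Big\langle\sum_j\delta_jW^{(j)},h\Big\rangle\le\sum_j\frac{\delta_j}\delta\,\mathbb Ee^{\delta\langle W^{(j)},h\rangle}\le e^{9\delta^2\|h\|^2/2}.\qquad∎$$

### B.2 PROOF OF THEOREM 3.1

**Reduction to single positions.** Suppose $p_i\propto q_ie^{-\Delta_i}$. Two applications of Jensen's inequality, together with $\log x\le x-1$, give

$$\begin{aligned}D_{\rm KL}(p\|q)&\le\log\sum_i\frac{p_i^2}{q_i}=\log\sum_iq_ie^{-2\Delta_i}-2\log\sum_iq_ie^{-\Delta_i}\\&\le\sum_iq_i\Phi(\Delta_i),\qquad\text{where }\Phi(x)=e^{-2x}-1+2x.\end{aligned}\tag{9}$$

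So it suffices to bound $\mathbb E\Phi(\Delta_i)$ uniformly in $i$. We include the virtual steps in $S_i$. This adds the same number to every $\Delta_i$ and preserves (1).

**Completed blocks and rounds.** Put $\sigma=\lambda^{13/12}$. The choices (5) give

$$n_1\lambda^3\asymp\lambda^{22/9},\quad n_2A^6\asymp\lambda^{10/9},\quad\frac{A^2}{n_1}\asymp\lambda^{59/27},\quad\frac{M^2}{n_1n_2}\asymp\lambda^{13/6}.\tag{10}$$

Note that $10/9>13/12$ and $59/27>13/6$. These margins absorb the logarithms below.

Condition on the number of virtual steps. The schedule, the tracking directions and the functions $I\mapsto\xi_b$ are now deterministic. Each $\xi_b$ has $\log_2n_1$ Doob differences, of norm $O(n_1\lambda^3)$.

If we also condition on all indices $I$, the functions $(J,\omega)\mapsto\xi'$ become deterministic. Averaging over $\omega$ replaces $Y^J_\omega$ by $-n_2E_J'$. So each digit of $J$ has Doob difference $O(n_2A^6)$. By Lemma 4.2, the $j$th digit of $\omega$ has Doob difference $O(2^{-j}/M)$.

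Let $W_i$ be the sum of all $\xi_b$ and $\xi'$ completed by time $i$. Apply Lemma 4.3 to each family, and combine the bounds by Cauchy–Schwarz. Given the schedule, $W_i$ is subgaussian with parameter at most

$$C\big(n_1\lambda^3\log n_1+n_2A^6\log n_2+M^{-1}\big)\le C\sigma .$$

**The unfinished part.** The intended increments of the tracking gates telescope to $\zeta^\top(\hat z_i-z_1)$. By (3),

$$\Delta_i=\langle W_i,\kappa_\zeta\rangle+e_i+e_i'.\tag{11}$$

Here $e_i$ contains the tracking errors of the unfinished block and the remainders $E_b'$ of the unfinished round. Thus

$$|e_i|\le C(n_1\lambda^3+n_2A^6)\le C\sigma.$$

The term $e_i'$ is $\zeta^\top(\hat z_i-z_i)$ plus the partial sum of any unfinished word. Its size depends on the type of gate $i$:

| Gate $i$ | Bound on $e_i'$ | Probability |
|---|---|---|
| Tracking | $e_i'=0$ | at most $1$ |
| In a short word | $-CA\le e_i'\le CA$ | at most $r_1/n_1$ |
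| In a long word | $-2\lambda\le e_i'\le CM$ | at most $CM/(n_1n_2)$ |

These bounds on $e_i$ and $e_i'$ hold for all $\|\zeta\|\le\lambda$ at once.

For the first two rows, use $\Phi(x)\le2x^2e^{2|x|}$. The conditional expectations are at most $C\sigma^2$ and $C(\sigma^2+A^2)$, respectively. For the third row, use

$$\Phi(x+y)\le e^{2|x|}+2|x|+2y\qquad(y\ge0),$$

which gives conditional expectation at most $CM$. The sign of the long word's partial sums matters here: a negative excursion would have exponential cost.

Averaging over the schedule and using (10),

$$\mathbb E\Phi(\Delta_i)\le C\Big(\sigma^2+\frac{A^2\log(1/A)}{n_1}+\frac{M^2}{n_1n_2}\Big)\le C\lambda^{13/6}.$$

Since $q_\zeta$ is deterministic, (9) proves (a).

**All tasks at once.** The map $\zeta/\lambda\mapsto\kappa_\zeta$ is Lipschitz with an absolute constant. Indeed, on the ball of radius $1/2$,

$$\|x^{\otimes k}-y^{\otimes k}\|\le k2^{1-k}\|x-y\|.$$

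We use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). It implies that a process on the unit ball of $\mathbb R^d$ with $\|X_x-X_y\|_{\psi_2}\le L\|x-y\|$ satisfies $\|\sup_x|X_x-X_0|\|_{\psi_2}\le CL\sqrt d$. Hence, given the schedule,

$$\Big\|\sup_{\|\zeta\|\le\lambda}|\langle W_i,\kappa_\zeta\rangle|\Big\|_{\psi_2}\le C\sigma\sqrt d\le C.$$

The preceding estimates now give $\mathbb E\sup_\zeta\Phi(\Delta_i)\le Cd\lambda^{13/6}$. Using $q_{\zeta,i}\le e^{2\lambda}p_i^0$ and $\Phi\ge0$ in (9) proves (b).

**Higher degree.** Let $\varepsilon=(C\lambda)^{D+1}$ be the bound in (4). Omit the short words. Each block is now one tracking gate, $w_b$ is its direction, $E_b'$ is its error, and $\xi_b=0$. Choose powers of two $n_2\asymp\varepsilon^{-2/3}$ and $M\asymp\varepsilon^{-1/6}$. The same argument gives

$$\mathbb E\Phi(\Delta_i)\le C\big(n_2\varepsilon\log n_2+M^{-1}\big)^2+\frac{CM^2}{n_2}\le C\varepsilon^{1/3}.$$

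This proves (c). ∎

### B.3 STATE SIZE FOR A KNOWN HORIZON

If $T$ is known, put $k_*=\lceil\log_2(T+T_{\rm rd})\rceil$. Balance only tensor degrees up to $k_*$ and the first $k_*$ digits of $\omega$. Take $\omega$ to be the midpoint of the resulting dyadic interval.

The omitted part of $\kappa_\zeta$ has norm at most $2^{-k_*}$, and each error vector has norm $O(\sigma)$. Truncating $\omega$ costs $O(2^{-k_*}/M)$ per round. Over at most $T+T_{\rm rd}$ steps, these changes add $O(\sigma)$ to (11). So the theorem is unchanged.

There are now $O(k_*)$ balancing algorithms. Each stores three vectors in the symmetric tensors of degree at most $k_*$, a space of dimension $\binom{d+k_*}{d}$. The generator also stores the current round. For fixed $d$ and $\lambda$, the total is $O(\log^{d+1}T)$ real numbers.

## C FROM TILT ERROR TO BUDGET-FEASIBLE IMPROVEMENT

We prove Corollary 3.2. Constants here may depend on $v_0$. Define

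$$\Lambda(\mu)=\overline{\mathbb E}\log\sum_ip_i^0e^{-\mu g^\top(z_i-m^0)} .$$

Bounded candidates give $\Lambda(\mu)=V\mu^2/2+O(\mu^3)$ and $G(q_{\mu g})=V\mu+O(\mu^2)$. Substituting the definition of the tilt gives, for any allocations $p$,

$$\mu G(p)=\mathcal K(p)+\Lambda(\mu)-\overline{\mathbb E}\,D_{\rm KL}(p\|q_{\mu g}).\tag{12}$$

This is the Gibbs variational identity, also used in Lemma G.3 of Anonymous (2026).

For $0<\mu\le\lambda$, Theorem 3.1(a) and Pinsker's inequality give $G(p_{\mu g})=V\mu+O(\lambda^{13/12})$. By (12),

$$\mathcal K(p_{\mu g})=V\mu^2/2+O(\lambda^{25/12}).$$

Let $\mu_0=\sqrt{2\tau/V}$. Since $v_0\le V\le1$, we have $\mu_0\asymp\lambda$ and $2\mu_0\le\lambda$. For small $\tau$, the cost is below $\tau$ at $\mu_0/2$ and above $\tau$ at $2\mu_0$. The cost is continuous in $\mu$ by dominated convergence, because $D_{\rm KL}(p\|p^0)\le\max_i\log(1/p_i^0)$. Choose $\mu$ between these values with cost exactly $\tau$.

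By (12), every feasible $p$ satisfies $\mu G(p)\le\tau+\Lambda(\mu)$. Therefore

$$B_{\rm free}(\tau)-G(p_{\mu g})\le\mu^{-1}\,\overline{\mathbb E}\,D_{\rm KL}(p_{\mu g}\|q_{\mu g})\le C\lambda^{7/6}.$$

Since $G(p_{\mu g})\asymp\lambda\asymp\sqrt\tau$, the relative gap is $O(\tau^{1/12})$.

For targets $y=m^0-g$, the loss decrease is $G-\frac12\overline{\mathbb E}\|m_T-m^0\|^2$. For feasible allocations, Pinsker's inequality places it between $G-\tau$ and $G$. The same ratio follows. ∎

## D LOWER BOUNDS

### D.1 PROOF OF THEOREM 3.3

Choose $\binom{d+2}{2}$ points $\mathcal G$ in the unit ball so that polynomials of degree at most two restrict onto all of $\mathbb R^{\mathcal G}$. Choose unit vectors $w_k$, $1\le k\le d(d+1)/2$, whose matrices $w_kw_k^\top$ span the symmetric matrices. The $w_k$ then span $\mathbb R^d$.

The instance has one segment of length $4\lceil1/\lambda\rceil$ for each $k$, on which $z_t=(-1)^tw_k$. Take $\iota_t=f_*^{t-1}$, which makes $p^0$ uniform.

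Suppose the conclusion fails. Then, along some sequence $\lambda\to0$, all the divergences are $o(\lambda^2)$. The functions $g\mapsto u_t^g$, together with the constant function, span a subspace $\mathcal V\subset\mathbb R^{\mathcal G}$ with

$$\dim\mathcal V\le d(d+3)/2=|\mathcal G|-1.$$

Normalize the drift as $\Delta_i=-\log(p_i/q_i)$. Use $\sum_iq_i(e^{-\Delta_i/2}-1)^2\le D_{\rm KL}(p\|q)$ and $q_i\asymp\lambda$. For each $g$, this gives

$$\sum_i\Delta_i^2=o(\lambda).\tag{13}$$

By (1), the log-gate increments are

$$y_t=\lambda g^\top(z_t-z_{t-1})+\Delta_t-\Delta_{t-1}.$$

They tend to zero uniformly. Expanding $\psi_{f_*}$ gives, uniformly in $t$,

$$u_t^g=\psi_1y_t+(\psi_2+o(1))y_t^2,\qquad \psi_1=\frac1{1-f_*},\quad\psi_2=\frac{f_*}{2(1-f_*)^2}.$$

By (13), outside $o(1/\lambda)$ positions we have $\max_g|\Delta_i|=o(\lambda)$ uniformly. Call these positions good.

In segment $k$, choose consecutive good positions $t-1,t$. Then

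$$u_t^g/(2\psi_1\lambda)=\pm g^\top w_k+o(1).$$

Also choose good positions $i<i'$ in that segment, of equal parity and with $i'-i\ge1/\lambda$. Telescoping gives $\sum_{i<t\le i'}y_t=o(\lambda)$. Cauchy–Schwarz and (13) give

$$\sum_{i<t\le i'}y_t^2=4\lambda^2(i'-i)(g^\top w_k)^2+o(\lambda).$$

Consequently

$$\frac1{4\psi_2\lambda^2(i'-i)}\sum_{i<t\le i'}u_t^g=(g^\top w_k)^2+o(1).$$

Thus $\mathcal V$ contains vectors converging to $1$, to every $g^\top w_k$, and to every $(g^\top w_k)^2$. These limits span $\mathbb R^{\mathcal G}$. Spanning is an open condition, so eventually $\dim\mathcal V=|\mathcal G|$, a contradiction. ∎

### D.2 PROOF OF PROPOSITION 3.4

Let $\Psi(\zeta)$ be the sum of $\ell_{f_*}(u_t(\zeta))$ over one eventual period.

If $\Psi(\zeta)\ne0$ for some $|\zeta|\le\lambda$, then $S_i$ is a nonconstant linear function of $i$ up to a bounded error. The allocation has bounded entropy, so its divergence from $q_\zeta$ is $\log T-O(1)$.

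Otherwise, analyticity gives $\Psi=0$ on all of $\mathbb R$. Let $\zeta\to+\infty$. No polynomial in the period can tend to $-\infty$, since $\Psi$ would then tend to $-\infty$. If any is nonconstant, it tends to $+\infty$, and so $\lim\Psi>\Psi(0)$. Hence all of them are constant.

It follows that $S_i(\pm\lambda)$ are bounded and that their difference is eventually independent of $i$. Therefore $\|p_\lambda-p_{-\lambda}\|_1\to0$, while $\|q_\lambda-q_{-\lambda}\|_1\to2\tanh\lambda$. The triangle inequality and Pinsker's inequality finish the proof. ∎

## E RELATED WORK: GATE REPAIR, DITHER AND DISCREPANCY

**Repair at finite budgets.** The model, the budget, the drift mechanism and the inverse-sigmoid Taylor features come from Anonymous (2026), the closest earlier work. Their Appendix E.5 shows that uniformly controlled interval sums of gate errors would give length independence. Their repair for nonperiodic sign-balanced pairs applies the nonlinear inverse $\psi$ after the shared coefficients, which leaves the class of linear logit updates. We stay in that class and control the interval sums in distribution on every bounded sequence. Their finite-length estimate is sharper on short sequences. Their Theorem 2.1 also shows that $d$ difference features suffice when the log-gate itself is affine in the coefficients.

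**What a gate can see.** Sarrof et al. (2024) study the expressive limits of state-space gates through formal languages. Zattra et al. (2026) separate input gating from state gating on an induction-head task. Our generator's state has a different role: it records the error left by earlier gates for all tasks at once.

**Dither and cancellation.** Smoothing a nonlinearity by dither is classical (Zames & Shneydor, 1976). So is keeping accumulated error bounded by feedback, as in sigma–delta modulation (Daubechies & DeVore, 2003). Lemma A.1 uses the classical potential theory of elliptical shells, and it is related to approximation by charges placed on a curve (Korevaar, 1964). Here each gate carries an infinite string of charges, the mixture must be a probability law, and the representation must be exact. The reflected nodes in Appendix A.3 are the stratified antithetic rule of Haber (1967). The weighted dilations in Appendix A.1 are standard in nonlinear control (Hermes, 1991).

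**Online discrepancy.** Alweiss et al. (2021) and Liu et al. (2022) developed walks with small signed prefix sums. Kulkarni et al. (2024) obtained a subgaussian constant independent of the horizon, and Aden-Ali (2026) gave the linear-time algorithm used here. Rounding one binary digit at a time follows Lovász et al. (1986). Balancing in a kernel feature space appears in Karnin & Liberty (2019) and Dwivedi & Mackey (2024). Lemma 4.3 combines these existing ideas. The exactly unbiased gate words are what allow them to be applied to sigmoid memory.
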